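\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Opt}{OPT}
\newcommand{\eps}{\varepsilon}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{Existence of Equilibria in Atomic Splittable Flow Over Time Games
with a Common Origin and Destination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the atomic splittable flow over time games of Adamik and Sering, each of finitely many
players steers a stream of flow through a network of deterministic queues and tries to deliver
as much of it as possible before a deadline. Strategies are pure, right-Lipschitz functions of
the time and of the current exit times of the edges. Nash equilibria were known to exist on
parallel edges. For players with a common origin and destination, we determine all graphs that
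guarantee existence. Call a graph a comb if deleting the destination leaves a path with possibly
parallel edges. Approximate equilibria of every precision exist in all games on a graph if and
only if it is a comb. Exact equilibria exist in all games if and only if, in addition, this path
has no parallel edges starting after the first branching node. In both cases the equilibria can
be chosen to resist coalitions and to attain the value of a maximum flow over time. Other
equilibria can be worse: the price of anarchy for $n$ players on parallel edges is exactly
$2-1/n$, which corrects the published value of~$1$. Finally, if the players observe their own and
the total cumulative inflows, then optimal approximate equilibria exist on every graph with a
common origin and destination.
\end{abstract}

\section{Introduction}

A freight carrier or a navigation service controls enough traffic to create congestion by
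itself. Its vehicles also take time to travel, so a routing decision shows its effect only
later, and competitors can respond while the traffic is on its way. \emph{Atomic splittable flow
over time games}, introduced by Adamik and Sering~\cite{AS}, capture both features. Each player
receives flow at a constant rate, divides it among the outgoing edges at every node, and is paid
the volume that reaches her destination by a given time horizon.

Whether such a game has an equilibrium depends on what the players see. Adamik and Sering showed
that a clock alone is not enough, even on two parallel edges. If the players also see the
current exit times of the edges, then every parallel-edge network has an equilibrium that
attains the system optimum. They left existence in more general networks open, asked for further
classes of networks with equilibria, and suggested that a common origin and destination might be
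needed. In this paper we answer their question for games with a common origin and destination.

\paragraph{Related work.}
Maximum flows over time go back to Ford and Fulkerson~\cite{FF}; Fleischer and Tardos~\cite{FT}
treat them in continuous time. Ruzika, Sperber and Steiner~\cite{RSS} compute earliest arrival
flows on series-parallel graphs greedily. The reference flow in Section~\ref{sec:combs} is a
greedy construction in the same spirit.

Equilibria of infinitesimal players in the queuing model of Vickrey~\cite{V} were studied by
Koch and Skutella~\cite{KS} and by Cominetti, Correa and Larr\'e~\cite{CCL}. Graf, Harks and
Sering~\cite{GHS} let particles follow the routes that are currently fastest, and one of our
routing rules is a rounded version of this behavior. Oosterwijk, Schmand and
Schr\"oder~\cite{OSS} consider infinitesimal players who must meet a deadline. They prove a tight
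throughput price of anarchy of $2$ on parallel paths by means of layered flows, which fill one
path after another. Our inefficient equilibrium is a flow of this kind, and our bound tends to
theirs as the number of players grows.

Static atomic splittable games with convex costs have equilibria on every graph~\cite{R}, and
there the topology governs uniqueness~\cite{BFHH}. Milchtaich~\cite{M} asked which topologies
guarantee existence in unsplittable congestion games. For flows over time, Chen, Deng and
Wang~\cite{CDW} recently completed the characterization of the graphs without Braess's paradox.
We know of no existence result for the games of~\cite{AS} beyond parallel edges.

\paragraph{Contribution and overview.}
Section~\ref{sec:model} recalls the model, defines \emph{combs} and \emph{slim combs}, and states
the main theorem. For a common origin and destination and information on exit times, slim combs
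are exactly the graphs that guarantee a Nash equilibrium, and combs are exactly the graphs that
guarantee $\eps$-equilibria for all $\eps>0$. Section~\ref{sec:hidden} shows that every other
graph carries a game with two identical players in which, at every profile, one of them can gain
a fixed fraction of the optimum. Section~\ref{sec:combs} constructs optimal equilibria that
resist coalitions, exact on slim combs and approximate on all combs. It then shows that exactness
can fail on every comb that is not slim. The section ends with the price of anarchy on parallel
edges. It is stated to be $1$ in~\cite[Theorem~6]{AS}; we give a counterexample and prove that
the correct value for $n$ players is $2-1/n$. In Section~\ref{sec:counts} the players observe
cumulative inflows instead, and optimal $\eps$-equilibria exist on all two-terminal graphs.
Section~\ref{sec:further} lists open questions.

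\section{Games With a Common Origin and Destination}\label{sec:model}

We use the model of~\cite{AS}.

\paragraph{Game setting.}
A \emph{two-terminal graph} is a directed multigraph $G=(V,E)$ with nodes $s\ne t$ in which every
node and edge lies on a simple $s$-$t$-path. A \emph{game on $G$} consists of transit times
$\tau_e>0$, capacities $\nu_e>0$, a horizon $H>0$ and a finite set $P$ of players. The flow of
player $j$ is released at $s$ at rate $d_j>0$ from time $0$ on. Her payoff $\rho_j$ is the volume
of her flow that is \emph{in time}, meaning that it reaches $t$ by time $H$. We write
$d_J=\sum_{j\in J}d_j$, $D=d_P$, $\nu(S)=\sum_{e\in S}\nu_e$ and $\tau_{\min}=\min_e\tau_e$.

Let $\Opt$ be the value of a maximum flow over time with supply rate at most $D$.
By~\cite{FF,FT}, this value is the same whether or not flow may wait, and it equals the maximum of
$H|x|-\sum_e\tau_ex_e$ over all static $s$-$t$-flows $x\le\nu$ of value $|x|\le D$. In particular,
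the payoffs always sum to at most $\Opt$.

\paragraph{Flow dynamics.}
Let $f^+_{e,j}$ and $f^-_{e,j}$ be the rates at which flow of player $j$ enters and leaves $e$,
and let $F^\pm_{e,j}$ be their integrals from time $0$. Omitting $j$ means summing over the
players. Each edge has a queue at its tail that is served at rate $\nu_e$. In closed form, the
capacity left unused up to time $\theta$ and the cumulative outflow are
\begin{equation}\label{eq:queue}
U_e(\theta)=\max_{0\le\vartheta\le\theta}\bigl(\nu_e\vartheta-F_e^+(\vartheta)\bigr),
\qquad F_e^-(\theta+\tau_e)=\nu_e\theta-U_e(\theta).
\end{equation}
The queue length is $z_e(\theta)=F^+_e(\theta)-F^-_e(\theta+\tau_e)$, and the \emph{exit time} is
\begin{equation}\label{eq:exit}
T_e(\theta)=\theta+\tau_e+\frac{z_e(\theta)}{\nu_e}
=\tau_e+\frac{F_e^+(\theta)+U_e(\theta)}{\nu_e}.
\end{equation}
An edge \emph{idles} when $U_e$ grows, which requires an empty queue and $f_e^+<\nu_e$. Thus
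$\nu_eT_e'\ge f_e^+$ almost everywhere, with equality unless $e$ idles. Queues are first-in
first-out, so for $p\le H$
\begin{equation}\label{eq:fifo}
F^-_{e,j}(p)=\int_{\{\theta\,:\,T_e(\theta)<p\}}f^+_{e,j}(\theta)\,d\theta .
\end{equation}

\paragraph{Strategies and equilibria.}
Except in Section~\ref{sec:counts}, the \emph{information} at time $\theta$ is
$I=(\theta,(T_e(\theta))_{e\in E})$. A \emph{strategy} of player $j$ assigns to each
$I\in[0,H)\times\mathbb R_{\ge0}^E$ proportions $g_{e,j}(I)\ge0$ that sum to $1$ over the edges
leaving any node $v\ne t$. Her flow is divided in these proportions when it reaches $v$.
Strategies must be \emph{right-Lipschitz}: each $I$ has a \emph{forward box}
$I+[0,\zeta]^{1+|E|}$, $\zeta>0$, on which they are Lipschitz continuous.\footnote{The definition
in~\cite{AS} compares the points of the box only with its corner, whereas the Picard--Lindel\"of
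argument there needs Lipschitz continuity on the box. Our results on equilibria hold for the
weaker definition too, with the same proofs, whichever compatible flow is assigned to a profile.}

Every profile induces a unique flow~\cite[Theorem~2]{AS}. We recall the reason, since it also
applies in Section~\ref{sec:counts}. The flow up to a time $a$ determines the bounded arrival
rates at all nodes up to $a+\tau_{\min}$. However these are divided, the information is
non-decreasing and uniformly Lipschitz in time, so it stays in a forward box for a while. It is
also a Lipschitz function of the cumulative inflows in the supremum norm. Banach's fixed point
theorem gives a unique extension beyond $a$. Hence the supremum of the times up to which a unique
flow exists is $H$.

A profile is an \emph{$\eps$-equilibrium} if no player can gain more than $\eps$ by changing her
strategy. It is \emph{strong} if no set of players can raise the sum of its payoffs by more than
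$\eps$. For $\eps=0$ we speak of (strong) \emph{Nash equilibria}.

\paragraph{Combs.}
A two-terminal graph is a \emph{comb} if its nodes other than $t$ can be numbered
$s=v_0,\dots,v_k$ such that every edge leaving $v_i$ ends in $v_{i+1}$ or in $t$. The edges from
$v_i$ to $v_{i+1}$ form the set $B_i$ of \emph{spine edges}, with $B_k=\emptyset$. Those from
$v_i$ to $t$ form the set $X_i$ of \emph{exits}. A node is \emph{branching} if at least two edges
leave it. A comb is \emph{slim} if $|B_i|\ge2$ occurs only at the first branching node, if at all.

Parallel-edge networks are the combs with $k=0$. A path with any number of exits at each node is
a slim comb, and so are two parallel-edge networks in series. Every series composition of
parallel-edge networks is a comb. Two disjoint paths of two edges each are not.

\begin{theorem}\label{thm:main}
Let $G$ be a two-terminal graph, and let the players have information on exit times.
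\begin{enumerate}
\item[(i)] Every game on $G$ has a Nash equilibrium if and only if $G$ is a slim comb.
\item[(ii)] Every game on $G$ has an $\eps$-equilibrium for every $\eps>0$ if and only if $G$ is
a comb.
\end{enumerate}
On these graphs the respective equilibria can be chosen strong and with
$\rho_j=d_j\Opt/D$ for all~$j$.
\end{theorem}

This follows from Theorems~\ref{thm:hidden}, \ref{thm:exist} and~\ref{thm:notslim} below.

\section{Graphs With Hidden Queues}\label{sec:hidden}

We begin with the graphs on which even approximate equilibria can fail to exist.

\begin{theorem}\label{thm:hidden}
On every two-terminal graph that is not a comb there is a game of two players with equal supply
rates that has $\Opt>0$ and no $\eps$-equilibrium for any $\eps<\Opt/206$.
\end{theorem}

The idea is to place all bottlenecks behind long edges. The players then choose a route before
any queue is visible, so in effect they have only a clock. Case~1 of the proof is a quantitative
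version of the two-edge example in~\cite[Theorem~1]{AS}. In Case~2 the two routes merge, and a
player gains either by jamming the shorter route or by using it to overtake.

\begin{proof}
Consider the node sequences of the simple $s$-$t$-paths, with $t$ omitted. If of any two one is a
prefix of the other, then a longest one shows that $G$ is a comb. So there are two paths that
visit the same nodes up to some node $u$ and then move to two distinct nodes other than $t$.
Follow the second path from $u$ until it meets the first again, at a node $w$. We obtain a
subgraph consisting of an $s$-$u$-path, two internally disjoint $u$-$w$-paths $Q_1,Q_2$, and a
$w$-$t$-path.

Let $d_1=d_2=1$. Edges outside the subgraph get transit time $H$, so flow that enters them never
reappears. The first edges of $Q_1$ and $Q_2$ get transit times of at least $100$. Capacities not
specified below equal $3$, and no queue will ever form on these edges. Flow released before time
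$100$ therefore passes $u$ before any queue exists.

An edge $e$ into $t$ whose tail can first be reached at time $a$ is made a
\emph{$(W,\zeta)$-reservoir} by setting $\nu_e=(W+\zeta)/(H-a-\tau_e)$. We take $H$ so large that
$100\nu_e\le\zeta$. Then $e$ delivers at most $W+\zeta$ in time. Flow that enters $e$ by time
$a+100$, preceded by a volume of at most $W$, is in time.

Fix the strategy of one player, the opponent. For $\theta\le100$, let $Y_2(\theta)$ be the volume
of her flow that is released before $\theta$ and sent into $Q_2$. It does not depend on the
responding player. Put $Y_1(\theta)=\theta-Y_2(\theta)$, which bounds the corresponding volume for
$Q_1$. Both functions are continuous and non-decreasing. We use them only as upper bounds, so it
does not matter whether some of her flow leaves the subgraph.

\paragraph{Case 1: $w=t$.}
Both $Q_i$ have at least two edges. Make their last edges $(1,\frac1{32})$-reservoirs. Define
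$\theta_i\in[\frac12,1]$ by $\theta_i+Y_i(\theta_i)=1$. If, say, $\theta_1\le\theta_2$, then
$2-\theta_1-\theta_2=Y_1(\theta_1)+Y_2(\theta_2)\le\theta_2$. Together with $\theta_1\ge\frac12$
this gives $\theta_1+\theta_2\ge\frac54$. Hence
\[
\sum_{i=1,2}\bigl(Y_i(1)-Y_i(\theta_i)\bigr)=\theta_1+\theta_2-1\ge\tfrac14 ,
\]
and some $i$ has $Y_i(1)-Y_i(\theta_i)\ge\frac18$. The responder sends the flow released before
$\theta_i$ into $Q_i$ and the rest into the other path. Of all flow released before $\theta_i$,
at most $1$ enters $Q_i$. Of all flow released before $r=\frac{17}{16}$, at most
$(r-\theta_i)+(r-Y_i(r))\le2r-1-\frac18=1$ enters the other path. So she receives at least
$\frac{17}{16}$. Since $\Opt\le\frac{33}{16}$, in every profile some player has at most
$\frac{33}{32}$, and she can gain $\frac1{32}\ge\Opt/66$.

\paragraph{Case 2: $w\ne t$.}
One of the paths, say $Q_2$, has a second edge $b$. Let $\nu_b=\frac12$, make $Q_1$ longer than
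$Q_2$ by $12$, and make the last edge of the $w$-$t$-path a $(102,1)$-reservoir. Measure time at
$b$ and at $w$ from the earliest possible arrival. Flow released at $\theta$ then reaches $b$ at
time $\theta$ along $Q_2$, or $w$ at time $\theta+12$ along $Q_1$. Define $\theta_2$ by
$\theta_2+Y_2(\theta_2)=32$, and note that $Y_2(\theta_2)\le16$.

Suppose $Y_2(52)-Y_2(\theta_2)\ge2$. The responder uses $Q_2$ up to release time $\theta_2$ and
$Q_1$ afterwards. As $b$ does not idle before $\theta_2$, all her flow released before $52$
reaches $w$ by time $64$. By that time at most $32$ has arrived along $Q_2$, and at most
$(52-\theta_2)+(52-Y_2(52))\le70$ along $Q_1$.

Suppose $Y_2(52)-Y_2(\theta_2)<2$. The responder uses $Q_1$ up to release time $48$ and $Q_2$
afterwards. The flow that entered $b$ before $\theta_2$ has left its queue by time
$\theta_2+2Y_2(\theta_2)\le48$. Less than $4+2$ further units enter before time $52$, and $b$ does
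not idle after time $48$. So all her flow released before $52$ reaches $w$ by time $60$. The flow
that has arrived by then consists of at most $96$ units released before $48$ and at most $6$
later units, which must have used $b$.

Either way she receives at least $52$. Since $\Opt\le103$, in every profile some player can gain
$\frac12\ge\Opt/206$.
\end{proof}

\section{Information on Exit Times in Combs}\label{sec:combs}

Let $G$ be a comb. For a flow and a set $J$ of players, let $A_i^J(p)$ be the volume of their
flow that reaches $v_i$ by time $p\in[0,H]$, so that $A_0^J(p)=d_Jp$. Let $Z_i^J$ be their volume
that is in time through $X_0\cup\dots\cup X_{i-1}$, and put
\[
\Phi_i^J(p)=Z_i^J+A_i^J(p).
\]
This is their payoff in a truncated game in which reaching $v_i$ by time $p$ counts as a success.
With $A^J_{k+1}=0$, their true payoff is $\Phi^J_{k+1}$. We omit $J$ if $J=P$.

Call an exit \emph{$p$-open} while $T_e<H$, and a spine edge \emph{$p$-open} while $T_e<p$.
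By~\eqref{eq:fifo},
\begin{equation}\label{eq:open}
\Phi^J_{i+1}(p)-Z_i^J=\text{the volume that $J$ sends into $p$-open edges at $v_i$}.
\end{equation}

\paragraph{A reference flow.}
We first solve the optimization problems of all truncated games at once. Order the edges leaving
$v_i$ with the exits first, followed by the spine edges in order of non-decreasing transit time.
The \emph{reference flow} reaches $v_0$ at rate $\bar a_0=D$. If it reaches $v_i$ at rate
$\bar a_i(\theta)$, this rate fills the edges with $\theta+\tau_e<H$, in the given order and up to
their capacities. Any remainder is discarded, so there are no queues. Bars denote quantities of
this flow.

Each $\bar a_i$ is a non-decreasing, right-continuous step function on $[0,H)$. Indeed, if this
holds for $\bar a_i$, then it holds for the inflow of each $e\in B_i$ on $[0,H-\tau_e)$, because
the capacity available ahead of $e$ in the order only decreases.

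Given $i\le k$ and $p\in[0,H]$, let $c(\theta)$ be the total capacity of the edges leaving $v_i$
that are $p$-open at time $\theta$ when there are no queues. This function is non-increasing and
vanishes near $H$. Let $q$ be the first time with $\bar a_i(q)\ge c(q)$. The $p$-open edges are
filled first, so they receive the rate $\min\{\bar a_i,c\}$. By~\eqref{eq:open},
\begin{equation}\label{eq:ref}
\bar\Phi_{i+1}(p)=\bar\Phi_i(q)+\int_q^Hc(\theta)\,d\theta .
\end{equation}

\begin{lemma}\label{lem:ref}
Every flow over time satisfies $\Phi_i(p)\le\bar\Phi_i(p)$ for all $i$ and $p$. Moreover,
$\bar Z_{k+1}=\Opt$.
\end{lemma}
\begin{proof}
The case $i=0$ is clear. Consider the flow counted in $\Phi_{i+1}(p)-Z_i$. The part that leaves
the queues at $v_i$ before time $q$ has volume at most $A_i(q)$. The rest leaves them at a rate
of at most $c$. Hence $\Phi_{i+1}(p)\le\Phi_i(q)+\int_q^Hc$, and the inequality follows by
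induction from~\eqref{eq:ref}. In particular $\Opt\le\bar Z_{k+1}$. Equality holds because the
reference flow, without the particles that it eventually discards, is a flow over time.
\end{proof}

As $\bar\Phi_i$ is continuous and $\bar\Phi_i(0)\le\Opt\le\bar\Phi_i(H)$, we can define the
\emph{milestones}
\[
p_i=\max\{p\in[0,H]:\bar\Phi_i(p)=\Opt\},\qquad i=0,\dots,k+1 .
\]
We have $p_0=R:=\Opt/D$ and $p_{k+1}=H$.

\paragraph{Existence of equilibria.}
An edge leaving $v_i$ is \emph{safe} while it is $p_{i+1}$-open. Fix $\eta>0$. With $S$ the
current set of safe edges at $v_i$, the strategy $g^\eta$ acts there as follows.
\begin{enumerate}
\item[(S1)] If $\nu(S)>\bar a_i(\theta)$, use the proportions that result from filling $S$ with
the rate $\bar a_i(\theta)$, in the given order and up to capacity. If $\bar a_i(\theta)=0$, use
the first edge of $S$.
\item[(S2)] If $0<\nu(S)\le\bar a_i(\theta)$, divide the flow among $S$ in proportion to capacity.
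\item[(S3)] If $S=\emptyset$, use the first spine edge that minimizes $\lfloor T_e/\eta\rfloor$.
At $v_k$, use the first exit.
\end{enumerate}
Rule (S2) is the parallel-edge strategy of~\cite{AS}, with milestones in place of the horizon.
The rounding in (S3) makes the rule right-Lipschitz, at the cost of a small error where there are
parallel spine edges.

On a slim comb we can remove this error. Suppose its first branching node $v_b$ has $|B_b|\ge2$.
There is no choice before $v_b$. So from a fixed time on, the players' flows reach $v_b$ at
constant rates proportional to the $d_j$, and $A_b=\bar A_b$. Let $\sigma>0$ be the smallest of
these rates. We replace (S3) at $v_b$ for $\theta<p_b$ by the following rule.
\begin{enumerate}
\item[(S4)] If $S=\emptyset$, let $\lambda$ solve
$\sum_{e\in B_b}\nu_e(\lambda-T_e)^+=\sigma(p_b-\theta)$, and divide the flow among $B_b$ in
proportion to $\nu_e(\lambda-T_e)^+$.
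\end{enumerate}
The set $S$, the rates $\bar a_i$ and the rounded exit times are constant on small forward boxes,
and $\lambda$ is a locally Lipschitz function of $(\theta,T)$ for $\theta<p_b$. So $g^\eta$ is
right-Lipschitz.

Lemma~\ref{lem:onpath} computes the payoffs when everybody uses $g^\eta$, and
Lemma~\ref{lem:deviate} bounds the payoff of deviating players.

\begin{lemma}\label{lem:onpath}
If all players use $g^\eta$, then $\rho_j=d_jR$ for all $j$.
\end{lemma}
\begin{proof}
We show by induction that $Z_i=\bar Z_i$ and that $A_i=\bar A_i$ on $[0,p_i]$. This is clear for
$i=0$. Assume it for $i$, and take $c$ and $q$ for $p=p_{i+1}$. By~\eqref{eq:ref} we have
$\bar\Phi_i(q)\le\Opt$, so
\begin{equation}\label{eq:supply}
q\le p_i\qquad\text{and}\qquad\bar A_i(p_i)-\bar A_i(q)=\int_q^Hc .
\end{equation}
Before time $q$, rule (S1) reproduces the reference flow at $v_i$ and creates no queue. During
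$[q,p_i)$ we have $\nu(S)\le c\le\bar a_i$. So (S2) applies as long as there are safe edges, and
none of them idles. The quantity
\[
\sum_{e\in X_i}\nu_e(H-T_e)^++\sum_{e\in B_i}\nu_e(p_{i+1}-T_e)^+
\]
equals $\int_q^Hc$ at time $q$ and falls at rate $\bar a_i$ while it is positive.
By~\eqref{eq:supply} it is zero at time $p_i$. Thus each edge that is safe at time $q$ delivers at
full capacity from $q+\tau_e$ until $H$ or $p_{i+1}$, respectively, as it does in the reference
flow. This completes the induction.

The total payoff is therefore $\bar Z_{k+1}=DR$. All players use the same proportions, so player
$j$ owns the fraction $d_j/D$ of the flow on every edge.
\end{proof}

To analyze deviations, we compare the milestones with the deadlines that actually arise. Fix a
flow, an index $i$ and a time $r_i\in[0,H]$. For $l=i-1,\dots,0$, call an edge leaving $v_l$
\emph{alive} while it is $r_{l+1}$-open, and let the \emph{deadline} $r_l$ be the first time at
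which no edge leaving $v_l$ is alive. The \emph{waste} $\omega_l^J\ge0$ is the volume that $J$
sends from $v_l$, before time $r_l$, into edges that are not alive. By~\eqref{eq:open},
\begin{equation}\label{eq:waste}
\Phi^J_{l+1}(r_{l+1})=\Phi_l^J(r_l)-\omega_l^J .
\end{equation}
We will use the following observation twice.
\begin{enumerate}
\item[$(*)$] Applying (S3) at $v_l$ while no exit of $v_l$ is alive causes a waste of at most
$\eta\,\nu(B_l)$ in total, and none if $|B_l|\le1$.
\end{enumerate}
Indeed, at such a time before $r_l$ some spine edge is alive. If there is only one, it is the
edge chosen. In general the chosen edge has $T_e<r_{l+1}+\eta$, and by~\eqref{eq:exit} at most
$\eta\nu_e$ enters $e$ while $T_e\in[r_{l+1},r_{l+1}+\eta)$.

\begin{lemma}\label{lem:deviate}
Let $\eps_0=0$ if $G$ is slim and $\eps_0=\eta\,\nu(E)$ otherwise. If all players outside a set
$J$ use $g^\eta$, then $\sum_{j\in J}\rho_j\le d_JR+\eps_0$.
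\end{lemma}
\begin{proof}
We may assume that $K=P\setminus J$ is not empty. We prove $\Phi_i^J(p_i)\le d_JR+\eps_0$ by
induction on $i$. The case $i=0$ is clear, and the case $i=k+1$ is the lemma. Let $i\ge1$, and
define the deadlines from $r_i=p_i$.

If $r_l\le p_l$ for some $l<i$, then~\eqref{eq:waste} gives
$\Phi_i^J(p_i)\le\Phi_l^J(r_l)\le\Phi_l^J(p_l)$, and the induction hypothesis applies.

So let $r_l>p_l$ for all $l<i$. Since $\Phi_i(p_i)\le DR$ by Lemma~\ref{lem:ref}, it suffices to
show that
\begin{equation}\label{eq:goal}
\Phi_i^K(p_i)\ge d_KR-\eps_0 .
\end{equation}
At $v_0,\dots,v_{i-1}$ every safe edge is alive, and an exit is alive only if it is safe. Hence
(S1) and (S2) waste nothing, and $(*)$ applies to (S3). If (S4) is not used at these nodes,
then~\eqref{eq:goal} follows from~\eqref{eq:waste} and $\Phi_0^K(r_0)=d_Kr_0>d_KR$.

It remains to consider a slim comb in which $K$ routes flow by (S4) at $v_b$, where $b<i$. Let
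$\theta_1<p_b$ be a time at which this happens. Exit times do not decrease, so (S4) applies
throughout $[\theta_1,p_b)$. Along the flow, $\lambda$ is locally Lipschitz on this interval.
Differentiating its defining equation gives, almost everywhere,
\[
\lambda'\sum_{e\in B_b:\,T_e<\lambda}\nu_e=\sum_{e\in B_b:\,T_e<\lambda}\nu_eT_e'-\sigma\ge0 ,
\]
because $K$ sends at least the rate $\sigma$ into these edges. As $\theta\uparrow p_b$, the level
$\lambda$ tends to $\min_{e\in B_b}T_e(p_b)$. This minimum is less than $r_{b+1}$: some edge is
alive at time $p_b<r_b$, and it is not an exit. So $\lambda(\theta_1)<r_{b+1}$, and the edges used
at time $\theta_1$ are alive.

Thus all flow of $K$ that reaches $v_b$ before $p_b$ enters edges that are alive, and
$\Phi^K_{b+1}(r_{b+1})\ge A_b^K(p_b)=d_KR$. By $(*)$, nothing is wasted at later nodes.
Now~\eqref{eq:waste} yields~\eqref{eq:goal}.
\end{proof}

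The two lemmas give the positive part of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:exist}
In every game on a comb, the profile in which all players use $g^\eta$ is a strong
$\eta\nu(E)$-equilibrium with $\rho_j=d_j\Opt/D$. On a slim comb it is a strong Nash equilibrium.
\end{theorem}
\begin{proof}
A set $J$ receives $d_JR$ by Lemma~\ref{lem:onpath}. After any joint deviation it receives at
most $d_JR+\eps_0$ by Lemma~\ref{lem:deviate}.
\end{proof}

\paragraph{Non-existence of exact equilibria in the remaining combs.}
Rule (S4) works because the players know when the flow released at time $R$ reaches $v_b$. Behind
a branching node, a large player can postpone this moment by an arbitrarily small amount. A
right-continuous strategy cannot respond to such a small change, and she can profit from this.

\begin{theorem}\label{thm:notslim}
On every comb that is not slim there is a two-player game without a Nash equilibrium.
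\end{theorem}

We first describe the game. Let $v$ be a node with at least two spine edges that comes after a
branching node, and let $u$ be the last branching node before $v$. Write $B_u$ and $B_v$ for their
spine edges. Let $x$ be the static flow of value $1$ that splits evenly at every node, and let
$x(w)$ be its throughput at a node $w$. Put $\xi=\min_ex_e$, $\kappa=\xi/4$ and
$\beta=\kappa^{k+1}$. The supply rates are $d_1=1-\beta$ and $d_2=\beta$. All transit times are
$3$, and
\[
\nu_e=\begin{cases}
x_e/2&\text{for }e\in B_u,\\
x_e/4&\text{for }e\in B_v,\\
1&\text{for all other spine edges},\\
x_e/(H-3l-3)&\text{for }e\in X_l .
\end{cases}
\]
The horizon $H$ is a large number that depends only on $G$. The \emph{local time} at $v_l$ is
$\theta-3l$.

Flow reaches each $v_l$ at a rate of at most $1$, and not before local time $0$. In particular,
the spine edges of capacity $1$ never have a queue. An exit $e$ delivers at most $x_e$ in time,
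so $\rho_1+\rho_2\le1$. As long as it has not idled since local time $0$, \eqref{eq:exit} gives
\begin{equation}\label{eq:full}
T_e<H\iff F_e^+<x_e .
\end{equation}
The next two lemmas show that player~2 can almost secure the payoff $\beta$, and that player~1
can dictate the total flow.

\begin{lemma}\label{lem:secure}
If $H$ is large enough, then for every $\eta>0$ player~2 has a strategy that earns at least
$\beta-\eta\,\nu(E)$ against every strategy of player~1.
\end{lemma}
\begin{proof}
Let $\mu=1+1/\kappa$, $M=\mu^k$ and $\theta_0=\xi/\mu$. Spine capacities are at least $\kappa$, so
a spine edge entered at local time $\theta\ge0$ is left by local time $\mu\theta$. At every node,
player~2 splits evenly before local time $\theta_0$. Afterwards she uses the first exit with
$T_e<H$, and (S3) if there is none.

During local time $[0,\theta_0)$ her inflow rate into every edge is at least some $c_0>0$ that
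depends only on $G$. This follows by induction along the spine. If her inflow rate into a spine
edge is at least $y$, then her share of its outflow is at least $y$, and the total outflow rate
is at least $\min\{y,\kappa\}$. Choose $H>3k+M$ so large that all exits have
$\nu_e\le c_0\theta_0/M$. Then no exit idles during local time $[0,M]$.

Define the deadlines from $r_{k+1}=H$, and let $\hat r_l=r_l-3l$. We claim that
$\hat r_l\ge x(v_l)$ for all $l\le k$. Otherwise no edge leaving $v_l$ is alive at local time
$1$. This forces $\hat r_{l+1}\le\mu$ if $l<k$, and inductively $\hat r_m\le M$ for $l\le m\le k$.
By~\eqref{eq:full}, each exit $e$ of $v_l,\dots,v_k$ then delivers $x_e$ in time. These volumes
sum to $x(v_l)$, and by~\eqref{eq:waste} at least this volume reaches $v_l$ by time $r_l$. The
arrival rate is at most $1$, so $\hat r_l\ge x(v_l)$ after all.

In particular $r_0\ge1$ and $\hat r_l\ge\xi=\mu\theta_0$. So all spine edges are alive before
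local time $\theta_0$, and by~\eqref{eq:full} so are all exits. By $(*)$, player~2 wastes at most
$\eta\,\nu(E)$ altogether. Now~\eqref{eq:waste} gives
$\rho_2\ge\beta r_0-\eta\,\nu(E)\ge\beta-\eta\,\nu(E)$.
\end{proof}

A \emph{plan} is a family of right-continuous step functions $\gamma_e(\theta)\ge\kappa$ that sum
to $1$ over the edges leaving each node. Dividing all flow in these proportions gives a total
flow with piecewise constant rates and piecewise linear exit times. From local time $0$ on, this
flow reaches $v_l$ at a rate of at least $\kappa^l$, so every edge receives at least the rate
$\beta$. We take $H$ so large that all exits have capacity at most $\beta$.
Then~\eqref{eq:full} holds throughout, for every plan.

\begin{lemma}\label{lem:control}
For every strategy $g_2$ and every plan, player~1 has a strategy that, together with $g_2$,
induces the total flow of the plan.
\end{lemma}
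\begin{proof}
Let $T$ denote the exit times of the planned flow. We compute the share $\pi_l(\theta)$ that
player~2 would have in the planned arrivals at $v_l$, with $\pi_l=0$ before local time $0$. We
have $\pi_0=\beta$. Her share of the inflow of $e\in B_l$ is
$\pi_l(\theta)g_{e,2}(\theta,T(\theta))/\gamma_e(\theta)$. The value $\pi_{l+1}(\theta)$ is the
average of these shares at the entrance times $T_e^{-1}(\theta)$, weighted by the outflow rates.
The functions $T_e$ are increasing and piecewise linear. By induction, $\pi_l$ is right-Lipschitz
and $\pi_l\le\beta/\kappa^l\le\kappa$. Hence
\[
g_{e,1}(\theta,T')=\frac{\gamma_e(\theta)-\pi_l(\theta)\,g_{e,2}(\theta,T')}{1-\pi_l(\theta)}
\qquad\text{for $e$ leaving $v_l$}
\]
defines a strategy. As long as the arrival rates and shares are as planned, the total inflows are
as planned, and then so are the exit times and the individual inflows. The lemma follows by
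induction over time steps of length $3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:notslim}]
In a Nash equilibrium $(g_1,g_2)$ we would have $\rho_2\ge\beta$ by Lemma~\ref{lem:secure}, and so
$\rho_1\le1-\beta$. By Lemma~\ref{lem:control}, it suffices to find for each $g_2$ a plan with
total payoff $1$ under which $g_2$ earns less than $\beta$.

\paragraph{Step 1: a small delay.}
For small $h\ge0$ we define a plan $\gamma^h$. It splits evenly, except at $u$ and $v$ during
local time $[0,\frac12)$. At each of these two nodes, during $[0,h)$, one spine edge receives a
quarter of its even share and the other edges divide the rest evenly. During $[h,\frac12)$ we use
constant proportions such that, at local time $\frac12$, each exit of the node has received its
even share of the flow so far and all its spine edges have the same exit time.

Such proportions exist. During $[0,h)$ the chosen spine edge idles, and its unused capacity is of
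order $h$. Provided that no edge idles afterwards, \eqref{eq:exit} turns our conditions into
prescribed cumulative inflows with the right sum. These are met by proportions within $O(h)$ of
the even ones. After local time $h$, flow reaches $u$ at rate $x(u)$, and hence $v$ at rate
$\nu(B_u)=x(v)/2$. So these proportions give each edge of $B_u\cup B_v$ about twice its capacity,
and indeed none of them idles.

Under $\gamma^h$, flow released at a time $y\ge\frac12$ reaches the nodes up to $u$ at local time
$y$. It reaches $v$ at local time $2y+h_1$, and the later nodes at local time $4y+h_2$. Here $h_1$
and $h_2$ are the capacities left unused since local time $0$ on $B_u$ and $B_v$, divided by
$\nu(B_u)$ and $\nu(B_v)$. They are positive for $h>0$ and tend to $0$ with $h$. When this flow
reaches a node, each exit $e$ of the node has received $x_ey$. So exactly the flow released before
time $1$ is in time.

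Let $I_h$ be the information at the moment when the flow released at time $1$ reaches $v$. Then
$I_h\to I_0$ as $h\downarrow0$. The coordinates of the exits of $v$ equal $H$ for every $h$. For
small $h>0$, every other coordinate of $I_h$ is strictly larger than that of $I_0$:
\begin{itemize}
\item The time is larger by $h_1$, and so is the exit time of every edge without a queue. This
includes all edges leaving the nodes after $v$, which no flow has reached since $2+h_1<3$.
\item For an exit of a node up to $u$, the exit time after local time $\frac12$ is a strictly
increasing function of time that does not depend on $h$. The nodes between $u$ and $v$ have no
exits.
\item The exit times on $B_u$ are larger by $3h_1$, and those on $B_v$ by $h_2$.
\end{itemize}
Since $|B_v|\ge2$, some $a\in B_v$ has $g_{a,2}(I_0)\le\frac12$. Choose a forward box $Q$ at $I_0$
on which $g_{a,2}\le\frac23$. Then fix $h>0$ so small that $I_h$ lies strictly below the upper
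corner of $Q$ in every coordinate.

\paragraph{Step 2: closing all edges but one.}
Let $x'$ be the static flow of value $1$ that splits evenly over the spine edges up to $v$, then
takes $a$, and then splits evenly over all outgoing edges. For small $\delta>0$ we modify
$\gamma^h$ at the nodes up to and including $v$. The flow released at time $y\ge\frac12$ is now
divided in the proportions of the static flow
\[
\begin{cases}
x+\frac{\delta}{1/2-\delta}(x-x')&\text{for }\frac12\le y<1-\delta,\\[2pt]
\frac14x+\frac34x'&\text{for }1-\delta\le y<1+\frac\delta3,\\[2pt]
x&\text{for }y\ge1+\frac\delta3 .
\end{cases}
\]
Parallel spine edges before $v$ are used equally, so this flow reaches each node up to $v$ in the
order of its release. The three static flows are at least $x/4$. We have therefore defined a
plan. Its cumulative inflows and exit times differ from those of $\gamma^h$ by $O(\delta)$. For
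small $\delta$ the queues on $B_u\cup B_v$ do not run empty. So the outflows of these edges are
unchanged, and so is everything after $B_v$.

Consider an edge of $B_v$ or an exit of a node up to $v$. Call it \emph{full} once it has received
the volume that, under $\gamma^h$, it receives from the flow released before time $1$. Flow
entering such an edge is in time exactly if the edge is not yet full. When the flow released at
$1-\delta$ arrives, edge $e$ lacks the volume $\delta x_e-\delta(x_e-x'_e)=\delta x'_e$. So all
these edges are full except $a$, which lacks $\delta$. As $a$ receives at least three quarters of
the flow released during $[1-\delta,1+\frac\delta3)$, this flow fills it. The total payoff is
thus $1$.

While the flow released during this interval passes $v$, the information is within $O(\delta)$ of
$I_h$, and the exits of $v$ have $T_e\ge H$. By Step~1, the information then lies in $Q$ if
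$\delta$ is small. So at most two thirds of this flow of player~2 enter $a$, and
\[
\rho_2\le\beta(1-\delta)+\tfrac23\cdot\tfrac43\,\beta\delta=\beta\bigl(1-\tfrac\delta9\bigr)<\beta .
\qedhere
\]
\end{proof}

\paragraph{Price of anarchy in parallel-edge networks.}
By Theorem~\ref{thm:exist}, the best equilibrium on a slim comb is optimal. According
to~\cite[Theorem~6]{AS}, on parallel edges every equilibrium is optimal. This statement is not
correct. Its proof moves flow of one player and concludes that the total payoff rises, but the
other players react to the changed exit times and can cancel the gain. The existence result
of~\cite{AS} is not affected. The \emph{price of anarchy} below is the supremum of
$\Opt/\sum_j\rho_j$ over all Nash equilibria of all games with $\Opt>0$ in the given class.

\begin{theorem}\label{thm:poa}
For games with $n$ players on parallel edges and information on exit times, the price of anarchy
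is $2-1/n$.
\end{theorem}
\begin{proof}
For the upper bound, let player $j$ divide her flow in proportion to capacity among the
\emph{active} edges, those with $T_e<H$. The other strategies are arbitrary. Her payoff is $d_jr$,
where $r$ is the first time without an active edge. Let $q\le r$ be the first time at which the
active edges have a total capacity of at most $d_j$.

Before $q$ she sends less than $\nu_e$ into each edge $e$. So $z_e(q)$ is at most the volume that
the other players have sent into $e$, and $\sum_ez_e(q)\le(D-d_j)q$. After $q$ no active edge
idles, so $\sum_e\nu_e(H-T_e(q))^+\le D(r-q)$. Therefore
\[
\Opt\le Dq+\sum_e\nu_e(H-\tau_e-q)^+
\le Dq+\sum_ez_e(q)+\sum_e\nu_e(H-T_e(q))^+\le(2D-d_j)\,r .
\]
In a Nash equilibrium we thus have $\rho_j\ge\Opt\cdot\alpha_j/(2-\alpha_j)$, where
$\alpha_j=d_j/D$. The function $\alpha\mapsto\alpha/(2-\alpha)$ is convex on $[0,1]$, so
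$\sum_j\rho_j\ge\Opt/(2-1/n)$.

For the lower bound let $n\ge2$, $d_j=1$ for all $j$, and $H>2$. Take two edges with
\[
\tau_{e_1}=1,\quad\nu_{e_1}=\frac{n-1}{H-1},\qquad\tau_{e_2}=H-1,\quad\nu_{e_2}=n .
\]
Every player uses $e_1$ while $T_{e_1}<H$ and $e_2$ afterwards. This strategy is constant on small
forward boxes. All flow released before time $1$ is in time, so every player receives $1$.

Now let one player deviate. If $e_1$ were still active at time $1$, the other players would have
sent the volume $n-1$ into it, and~\eqref{eq:exit} would give $T_{e_1}(1)\ge H$. So $e_1$ is not
active at time $1$, and neither is $e_2$. The deviating player receives at most $1$, and the
profile is a Nash equilibrium with total payoff $n$. Using $e_2$ before time $1$ and $e_1$
afterwards delivers $n+(n-1)\frac{H-2}{H-1}$, which tends to $2n-1$ as $H\to\infty$.
\end{proof}

\section{Information on Cumulative Inflows}\label{sec:counts}

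The games of Section~\ref{sec:hidden} rely on the fact that flow is invisible until it queues. We
now let player $j$ observe the time, the total cumulative inflows $F_e^+(\theta)$ and her own
cumulative inflows $F^+_{e,j}(\theta)$. These are non-decreasing, so right-Lipschitz profiles
induce unique flows as in Section~\ref{sec:model}. A player can now protect her share by
imitating the aggregate traffic. This is a feedback version of the copying argument in the proof
of~\cite[Theorem~1]{AS}.

\begin{theorem}\label{thm:counts}
With information on cumulative inflows, every game on a two-terminal graph has, for every
$\eps>0$, a strong $\eps$-equilibrium with $\rho_j=d_j\Opt/D$ for all $j$.
\end{theorem}
\begin{proof}
Let $x$ be a static flow that attains $\Opt$ in the formula of Section~\ref{sec:model}. Its
support is acyclic, as transit times are positive. Let $\gamma_e$ be the proportions in which $x$
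splits, chosen arbitrarily at nodes that it does not use. Routing the supply rate $|x|$ in these
proportions creates no queue. With $x_Q=|x|\prod_{e\in Q}\gamma_e$ for an $s$-$t$-path $Q$, it
delivers $\sum_Qx_Q(H-\sum_{e\in Q}\tau_e)^+\ge\Opt$. By~\eqref{eq:queue}, cumulative outflows are
monotone in cumulative inflows. So the same proportions deliver $\Opt$ for the supply rate $D$.

For player $j$ define the deficits $\Delta_e=\frac{d_j}DF_e^+-F^+_{e,j}$, and let $\bar\Delta_v$
be their mean over the edges leaving $v$. At $v$ she divides her flow in proportion to the weights
\[
\bigl(\gamma_e+(\Delta_e-\bar\Delta_v)/\eta\bigr)^+ .
\]
The weights sum to at least $1$, so this strategy is locally Lipschitz. If all players use it,
the deficits stay zero, all flow follows $\gamma$, and $\rho_j=d_j\Opt/D$.

Now let $j$ use this strategy against arbitrary others. Let $m(\theta)$ be the maximum of
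$|\Delta_e|$ over all edges and all times up to $\theta$, with $m(\theta)=0$ for $\theta\le0$.
By~\eqref{eq:fifo}, the outflow deficit $\frac{d_j}DF_e^--F^-_{e,j}$ at time $\theta$ is zero or
equals $\Delta_e$ at a time no later than $\theta-\tau_{\min}$. By flow conservation, up to time
$\theta$ the deficits of the edges leaving a node have a sum of absolute value at most
$N=|E|\,m(\theta-\tau_{\min})$. Whenever $\Delta_e\le-N-\eta$, edge $e$ has weight zero, so
$\Delta_e$ does not decrease. Hence $\Delta_e\ge-N-\eta$ on $[0,\theta]$ for all $e$. The bound on
the sums then gives $\Delta_e\le|E|(N+\eta)$. Thus
\[
m(\theta)\le|E|^2\,m(\theta-\tau_{\min})+|E|\,\eta .
\]
Iterating, and summing the outflow deficits at $t$, we obtain
$\rho_j\ge\frac{d_j}D\sum_{j'}\rho_{j'}-C\eta$, where $C$ depends only on $|E|$ and
$H/\tau_{\min}$. If all players outside $J$ use the strategy, then $J$ receives at most
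$d_J\Opt/D+|P|C\eta$. It remains to take $\eta$ small.
\end{proof}

\section{Further Research}\label{sec:further}

Our characterization concerns a common origin and destination. With different terminals the
payoffs $d_j\Opt/D$ are no longer a natural benchmark, and we do not know which graphs guarantee
an equilibrium.

The proof of Theorem~\ref{thm:notslim} uses very unequal supply rates and the right-continuity of
strategies. Exact equilibria might exist on all combs for identical players, or for a wider class
of strategies. It is also open whether Theorem~\ref{thm:counts} holds with $\eps=0$.

Finally, Theorem~\ref{thm:poa} covers parallel edges only. Since every slim comb has equilibria,
one can now ask how their price of anarchy depends on the length of the spine.

\end{document}
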